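\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{remark}{REMARK}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\tL}{\tilde\Lambda}
\newcommand{\tb}{\tilde\beta}
\newcommand{\tth}{\tilde\theta}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Sharp thresholds for the white noise approximation of the Cox model with a shape constrained baseline hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
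We compare the Cox model, in Le Cam's distance, with the experiment in which the square root of its density is observed in Gaussian white noise. The baseline hazard is restricted by a shape and by a concave modulus of continuity $\omega$, and is bounded away from zero and infinity on a finite follow-up interval. The covariates are bounded, and their joint law with the censoring time is known and nondegenerate at the end of follow-up. For U-shaped, unimodal or piecewise monotone baseline hazards, the experiments are asymptotically equivalent if and only if $\omega(s)^2\log(1/s)\to0$ as $s\downarrow0$. For baseline hazards of bounded $p$-variation, $1\le p<2$, they are equivalent if and only if $\omega(s)^{2-p}\log(1/s)\to0$, and we find the exact order of the distance whenever $\omega(s)\ge cs^\alpha$ for some $\alpha<1/p$. For monotone baseline hazards the logarithm disappears, and the condition is $\omega(s)\to0$.
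\end{abstract}

\section{Introduction}

The proportional hazards model of Cox~\cite{cox} writes the hazard of a subject with covariate $z$ as $\lambda(t)\e^{\beta'z}$. What is known in advance about the baseline hazard $\lambda$ is often a shape rather than a degree of smoothness. For monotone $\lambda$, Lopuha\"a and Nane~\cite{ln} derived the pointwise limit of the maximum likelihood estimator. Nane~\cite{nane} showed that the likelihood ratio statistic for $\lambda(x_0)$ has the universal limit of Banerjee and Wellner~\cite{bw}, and Durot and Musta~\cite{dm} obtained a central limit theorem for the global error of the Grenander type estimator. Without covariates, Banerjee~\cite{banerjee} used the same pivot for monotone, unimodal and U-shaped hazards. All these limits are those of a signal observed in white noise, and each was established for one statistic at a time.

It is natural to ask whether the whole experiment is Gaussian in the limit. In that case every test, confidence set and risk bound for a bounded loss has a counterpart in white noise, and conversely. Brown and Low~\cite{bl} and Nussbaum~\cite{nussbaum} proved such asymptotic equivalence for regression and density estimation over H\"older balls with exponent $\alpha>1/2$. It fails for $\alpha=1/2$~\cite{bz}, and Ray and Schmidt-Hieber~\cite{rsh} found the order of the Le Cam distance for densities when $1/2<\alpha\le1$. Brown, Carter, Low and Zhang~\cite{bclz} require only compactness in two Besov spaces of smoothness $1/2$. For H\"older classes of bounded variation, their condition holds if $\alpha>1/3$ and fails if $\alpha<1/3$. These results do not cover the Cox model, and all of them ask for smoothness of polynomial order.

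We show that a shape constraint reduces this requirement to a logarithmic one, and we determine it exactly. Let the baseline hazards have a common concave modulus of continuity $\omega$. Under assumptions (A1) and (A2) below, the Cox model is asymptotically equivalent to its white noise counterpart if and only if the following holds as $s\downarrow0$.
\begin{center}
\begin{tabular}{ll}
\hline
Baseline hazard & Condition\\ \hline
bounded $p$-variation, $1\le p<2$ & $\omega(s)^{2-p}\log(1/s)\to0$\\
U-shaped, unimodal, or at most $k\ge2$ monotone pieces & $\omega(s)^{2}\log(1/s)\to0$\\
monotone in a given direction & $\omega(s)\to0$\\ \hline
\end{tabular}
\end{center}
Any positive H\"older exponent therefore suffices in all three cases. The first line contains the analogue of Nussbaum's theorem, since a H\"older ball with exponent $\alpha\in(1/2,1]$ has bounded $1/\alpha$-variation. For that line we also obtain matching upper and lower bounds on the distance, for every $\omega$ that dominates a power $s^\alpha$ with $\alpha<1/p$. The assumptions require bounded covariates and hazards bounded away from zero and infinity. They also treat the law of the covariates and censoring times as a known design, which need not be smooth. The negative statements refer to the white noise experiment~\eqref{eq:G}, which is the one used in~\cite{nussbaum}.

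The logarithms have a simple origin. Once a turning point is allowed, the hazard can have a narrow peak or trough at an unknown place. This can be located when its Kullback--Leibler information exceeds a level of order $\log n$, and the transition has width $\sqrt{\log n}$. If its height is $a$, then the skewness of the event counts makes the information in the two experiments differ by an amount of order $a\log n$. The difference is visible when $a\sqrt{\log n}$ does not vanish. Bounded $p$-variation allows $a^{-p}$ peaks, whose effects add in squares, while monotonicity allows none.

Our upper bounds use the two-stage localization of~\cite{nussbaum}, the binomial coupling of~\cite{bclz}, and localization in $L_4$ as in~\cite{rsh}. We construct the dyadic partition from a preliminary estimator, so that only the estimation error needs to be regular. The covariates are handled by a coupling of Zaitsev~\cite{zaitsev}. The lower bounds compare Bayes risks, as in~\cite{bz,rsh}. Nonuniform priors were used for this purpose in~\cite{rsh}; ours are sparse and tuned to the threshold for locating a peak.

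Section~\ref{sec:def} introduces the experiments and the assumptions. Section~\ref{sec:local} contains the local approximation and the preliminary estimators. The three thresholds are proved in Section~\ref{sec:main}. Section~\ref{sec:canon} reduces the Gaussian experiment locally to a scalar white noise model for the baseline hazard.

\section{Definitions and assumptions}\label{sec:def}

We observe $n$ independent copies of $(T,\Delta,Z)$, where $T=\min(X,C)$, $\Delta=1\{X\le C\}$ and $Z\in\R^d$. The censoring time $C$ takes values in $[0,1]$. Given $Z=z$, the event time $X$ is independent of $C$ and has hazard $\lambda(t)\e^{\beta'z}$ on $[0,1]$. Write $\theta=(\beta,\lambda)$ and $\Lambda(t)=\int_0^t\lambda$. The case without covariates is allowed. Throughout, we assume the following.
\begin{description}
\item[(A1)] $Z$ is bounded, $\beta$ ranges over a compact convex set $B$, and $\lambda$ takes values in a fixed interval $[\underline\lambda,\overline\lambda]$, with $0<\underline\lambda<\overline\lambda<\infty$.
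\item[(A2)] The law of $(Z,C)$ is fixed and known, $\PP(C=1)>0$, and the covariance matrix of $Z$ given $C=1$ is nonsingular.
\end{description}
One observation has density
\[
p_\theta(t,\delta,z)=\bigl(\lambda(t)\e^{\beta'z}\bigr)^\delta\exp\bigl(-\e^{\beta'z}\Lambda(t)\bigr)
\]
with respect to the finite measure $\nu$ that equals $\PP(C\ge t,Z\in\mathrm{d}z)\dd t$ on $\{\delta=1\}$ and $\PP(C\in\mathrm{d}t,Z\in\mathrm{d}z)$ on $\{\delta=0\}$. The uncensored times have subdensity $\lambda\Phi_\theta$, where
\[
\Phi_\theta(t)=\E_\theta\bigl[\e^{\beta'Z}1\{T\ge t\}\bigr]
=\E\bigl[\exp\bigl(\beta'Z-\e^{\beta'Z}\Lambda(t)\bigr)1\{C\ge t\}\bigr].
\]
The function $\Phi_\theta$ is nonincreasing. Both $p_\theta$ and $\Phi_\theta$ lie between positive constants that do not depend on $\theta$.

Denote this experiment by $\cE_n$. In the white noise experiment $\cG_n$ one observes
\begin{equation}\label{eq:G}
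Y(g)=\int g\sqrt{p_\theta}\dd\nu+\frac{W(g)}{2\sqrt n},\qquad g\in L_2(\nu),
\end{equation}
where $W$ is standard Gaussian white noise on $L_2(\nu)$. Thus $\cG_n$ is the Gaussian shift with mean $2\sqrt{np_\theta}$.

The Le Cam distance $\varrho$ between two experiments is the infimum of the numbers $x$ such that each can be mapped to within total variation distance $x$ of the other, uniformly in $\theta$, by a Markov kernel not depending on $\theta$. We use the following standard facts~\cite{lecam,ly}.
\begin{enumerate}[(a)]
\item $\varrho$ is a pseudometric and is unchanged by passing to a sufficient statistic. Two Gaussian shifts whose means have the same pairwise distances are at distance zero.
\item On a common sample space, $\varrho\le\sup_\theta H$, where $H^2(P,Q)=\int(\sqrt{\mathrm{d}P}-\sqrt{\mathrm{d}Q})^2$. Moreover, $H^2$ is subadditive over products, and for Gaussian shifts $H$ is at most the distance between the means.
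\item $\varrho$ is the supremum of the absolute differences between Bayes risks, over finitely supported priors, finite action spaces and losses in $[0,1]$.
\end{enumerate}

Let $\omega$ be concave and nondecreasing on $[0,1]$, positive on $(0,1]$, with $\omega(0)=0$. We allow $\omega(0+)>0$. Among the hazards that satisfy (A1) and
\begin{equation}\label{eq:mod}
|\lambda(s)-\lambda(t)|\le\omega(|s-t|),\qquad s,t\in[0,1],
\end{equation}
we consider the following classes.
\begin{itemize}
\item $\mathcal M(\omega)$: the nondecreasing hazards, or alternatively the nonincreasing ones.
\item $\mathcal U(\omega)$: the U-shaped hazards (first nonincreasing, then nondecreasing), or alternatively the unimodal ones.
\item $\mathcal P_k(\omega)$: those for which $[0,1]$ splits into at most $k$ intervals of monotonicity.
\item $\cV_p(\omega)$: those with $\sum_i|\lambda(t_i)-\lambda(t_{i-1})|^p\le V$ for all $t_0<t_1<\cdots$, where $V>0$ and $p\in[1,2)$ are fixed.
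\end{itemize}
The first three classes have uniformly bounded variation, and for them we put $p=1$. For a class $\cL$, let $\varrho_n(\cL)$ be the distance between $\cE_n$ and $\cG_n$ with parameter set $\Theta=B\times\cL$.

The relations $\lesssim$, $\asymp$ and $O(\cdot)$ hold for all large $n$, with constants that depend only on the design and the class. Norms $\|\cdot\|_q$ refer to Lebesgue measure on $[0,1]$. For an interval $I$, we write $h_I$ for the average of a function $h$ over $I$ and $\osc_Ih$ for its oscillation there. For large $n$, define $\ell_n$, $\eps_n$ and $\eta_n$ by
\begin{equation}\label{eq:rates}
n\ell_n\,\omega(\ell_n)^2=\log n,\qquad \eps_n=\omega(\ell_n),\qquad \eta_n=n^{-1/2}\log^2n .
\end{equation}
Since $s\omega(1)\le\omega(s)\le\omega(1)$,
\begin{equation}\label{eq:order}
n^{-1}\log n\lesssim\ell_n\lesssim(n^{-1}\log n)^{1/3}\lesssim\eps_n\lesssim1 .
\end{equation}
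Hence $\ell_n\downarrow0$ and $\log(1/\ell_n)\asymp\log n$. By considering $s\in[\ell_{n+1},\ell_n]$ we see that, for every $q>0$,
\begin{equation}\label{eq:equiv}
\eps_n^q\log n\to0\quad\Longleftrightarrow\quad\omega(s)^q\log(1/s)\to0\ \text{ as }s\downarrow0 .
\end{equation}

\section{The local approximation and the preliminary estimators}\label{sec:local}

The results of this section will be applied to parts of the sample. Their proofs are unchanged, apart from constants, if the sample size is any integer in $[n/8,n]$ while the quantities in~\eqref{eq:rates} and~\eqref{eq:nbhd} are kept. We write the sample size as $n$.

\subsection{The local approximation}

Let $\mathcal I_i$ be the set of dyadic intervals of length $2^{-i}$, and let $n\le2^{i_n}<2n$. For a dyadic interval $I$ with halves $I'$ and $I''$, put $d_I(h)=(h_{I'}-h_{I''})/2$. The first lemma adapts the argument of~\cite{bclz} to densities near the uniform one.

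\begin{lemma}\label{lem:dyadic}
Consider a family of densities $1+h$ on $[0,1]$, all lying between two positive constants. The squared Le Cam distance between a sample of size $n$ and the Gaussian shift with mean $\sqrt n\,h\in L_2[0,1]$ is at most a constant times
\[
\sup_h\Bigl\{n\|h\|_4^4+\sum_{i<i_n}\sum_{I\in\mathcal I_i}d_I(h)^2+\sum_{I\in\mathcal I_{i_n}}(\osc_Ih)^2\Bigr\}.
\]
\end{lemma}

\begin{proof}
By (b), the last term covers the cost of replacing $h$ by its averages over $\mathcal I_{i_n}$ in both experiments. This does not increase $\|h\|_4$. The counts $N_I$ are then sufficient for the sample. In the Gaussian experiment the Haar coefficients of levels $i<i_n$ are sufficient, and they are independent $N(\sqrt{n|I|}\,d_I,1)$ variables.

Let $S$ be binomial with parameters $m$ and $(1+x)/2$, and let $U$ be independent and uniform on $[-\frac12,\frac12)$. Let $\psi_m$ be the increasing map that makes $\psi_m(S+U)$ standard normal when $x=0$. Theorem~5 of~\cite{bclz}, in the form of their (3.7), states that for all $m\ge0$ and $b\in\R$,
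\[
H^2\bigl(\psi_m(S+U),N(b,1)\bigr)\lesssim x^2+mx^4+(\sqrt m\,x-b)^2 .
\]
Given the coarser counts, $N_{I'}$ is such a binomial variable, with $m=N_I$ and $x=d_I/(1+h_I)$. Apply the transformation to each $I$, level by level. As $N_{[0,1]}=n$, the counts can be recovered from the transformed variables. It therefore suffices to bound the Hellinger distance between these variables and the Haar coefficients.

Let $H_I$ be the Hellinger distance at $I$, conditionally on the earlier variables. Telescoping the Hellinger affinity and using Cauchy--Schwarz bounds the total squared distance by $\sum_I(\E H_I^4)^{1/2}$. Since $\E N_I=n|I|(1+h_I)\gtrsim1$, we have $\E N_I^2\lesssim(n|I|)^2$ and $\E(\sqrt{N_I}-\sqrt{\E N_I})^4\lesssim1$. Hence
\[
(\E H_I^4)^{1/2}\lesssim d_I^2+n|I|\,(d_I^4+h_I^2d_I^2).
\]
Finally, $\frac12(h_{I'}^4+h_{I''}^4)-h_I^4=d_I^4+6h_I^2d_I^2$, so that $\sum_I|I|(d_I^4+6h_I^2d_I^2)\le\|h\|_4^4$.
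\end{proof}

For $\tth=(\tb,\tl)\in\Theta$ and $R>0$, let
\begin{equation}\label{eq:nbhd}
\Theta_n(\tth,R)=\bigl\{\theta\in\Theta:\ |\beta-\tb|+\|\Lambda-\tL\|_\infty\le\eta_n,\ \ n\|\lambda-\tl\|_4^4\le R\bigr\}.
\end{equation}

\begin{lemma}\label{lem:local}
Let $\cL$ be any of the four classes. Uniformly in $\tth\in\Theta$, $R\le1$ and $s\in[1/n,1]$, the squared Le Cam distance between $\cE_n$ and $\cG_n$, restricted to $\Theta_n(\tth,R)$, is at most a constant times
\begin{equation}\label{eq:local}
R+\Bigl\{\Bigl(\frac R{ns}\Bigr)^{\frac{2-p}{4-p}}+\omega(s)^{2-p}\Bigr\}\log(\e ns)+n^{-1/3}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: times and marks.} Divide $[0,1]$ into $K=\lceil\sqrt n\rceil$ blocks of equal length, and let $u_0=\PP_{\tth}(\Delta=1)$. To an uncensored observation attach $U=\int_0^T\tl\Phi_{\tth}$, which is a bi-Lipschitz function of $T$ with range $[0,u_0]$. Cut $[u_0,1]$ into $K$ intervals, the $j$th of length $\PP_{\tth}(\Delta=0,\,T\in\text{block }j)$. To a censored observation in block $j$ attach a point $U$ drawn uniformly from the $j$th interval. Then $U$ determines $\Delta$, the block index $j(U)$, and also $T$ if $\Delta=1$. We regard $(T,\Delta,Z)$ as a mark of $U$.

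Let $\mu$ be the law of $(U,T,\Delta,Z)$ under $\tth$, under which $U$ is uniform. The law under $\theta$ has $\mu$-density $r=p_\theta/p_{\tth}$. Put $\bar r=\E_\mu[r\mid U]$. Both $|r-1|$ and $|\bar r-1|$ are $O(\Delta|\lambda-\tl|(T)+\eta_n)$, so
\begin{equation}\label{eq:r4}
n\E_\mu(r-1)^4+n\|\bar r-1\|_4^4\lesssim R+n^{-1/3}.
\end{equation}
Define vectors in $\R^{d+1}$ by
\[
a_j=\bigl(\beta-\tb,\ (\Lambda-\tL)(j/K)\bigr),\qquad
v_0=\bigl(Z(\Delta-\e^{\tb'Z}\tL(T)),\ -\e^{\tb'Z}\bigr),
\]
and $v=v_0-\E_\mu[v_0\mid U]$. Then $|a_j|\le\eta_n$, and $v$ is bounded and does not depend on $\theta$. By H\"older's inequality, $\Lambda-\tL$ oscillates by at most $K^{-3/4}(R/n)^{1/4}$ on a block. Hence
\[
\log r=\Delta\log(\lambda/\tl)(T)+a_{j(U)}'v_0+O\bigl(\eta_n^2+R^{1/4}n^{-5/8}\bigr).
\]
The first term is a function of $U$. It follows that the probability density $r^*=\bar r\,(1+a_{j(U)}'v)$ satisfies
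\begin{equation}\label{eq:rstar}
n\E_\mu(r-r^*)^2\lesssim n\eta_n^4+R^{1/2}n^{-1/4}\lesssim R+n^{-1/3}.
\end{equation}
By (b), we may assume that the sample comes from $r^*$.

\emph{Step 2: the marks.} Condition on $U_1,\dots,U_n$. The marks are independent, and those in block $j$ have likelihood ratio $L_j=\prod(1+a_j'v_i)$ with respect to $a_j=0$. Products and sums here run over the $i$ with $j(U_i)=j$. Let $\Sigma_j=\sum\E_\mu[v_iv_i'\mid U_i]$.

We use Zaitsev's coupling (\cite{zaitsev}; see (1.1) in~\cite{bm}). For any $x>0$, a sum of independent, centered, uniformly bounded vectors can be coupled with a centered Gaussian vector of the same covariance, so that they differ by more than $x$ with probability at most $c_1\e^{-c_2x}$. The constants depend only on the bound and the dimension. Together with Hoeffding's inequality, this gives under $a_j=0$ a vector $G_j\sim N(0,\Sigma_j)$ such that
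\[
\Bigl|\sum v_i-G_j\Bigr|\le\log^5n,\qquad \Bigl\|\sum v_iv_i'-\Sigma_j\Bigr\|\le\sqrt n\log^3n,
\]
outside an event of probability $O(\exp(-c\log^5n))$. Take these couplings independent over $j$, and put $L_j^*=\exp(a_j'G_j-a_j'\Sigma_ja_j/2)$. Outside the exceptional event,
\[
|\log L_j-\log L_j^*|\lesssim\eta_n\log^5n+\eta_n^2\sqrt n\log^3n+n\eta_n^3\lesssim n^{-1/2}\log^7n .
\]
The second moments of $L_j$ and $L_j^*$ are $\exp(O(n\eta_n^2))=\exp(O(\log^4n))$. Use Cauchy--Schwarz on the exceptional event and $(\sqrt x-\sqrt y)^2\le(x+y)\log^2(x/y)$ on its complement. This yields
\[
\sum_j\E\Bigl(\sqrt{L_j}-\sqrt{L_j^*}\Bigr)^2\lesssim Kn^{-1}\log^{14}n\lesssim n^{-1/3}.
\]
On the coupling space, the marks are sufficient for the densities $\prod_jL_j$, and the $G_j$ are sufficient for $\prod_jL_j^*$. So the conditional experiment is within distance $O(n^{-1/6})$ of observing independent $N(\Sigma_j^{1/2}a_j,\mathrm{Id})$ vectors. The bound is uniform in $U_1,\dots,U_n$. By (c), applied with the posterior given $U_1,\dots,U_n$ as prior, it also holds unconditionally.

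Next we replace $\Sigma_j$ by $\Gamma_j=n\int_0^1c_j(u)\dd u$, where $c_j(u)=\E_\mu[vv'\mid U=u]1\{j(u)=j\}$. For positive definite matrices $A$ and $D$, the Frobenius norm satisfies
\[
\|A^{1/2}-D^{1/2}\|_F\le\|D^{-1/2}(A-D)\|_F .
\]
To see this, put $X=A^{1/2}-D^{1/2}$ and write $A-D=D^{1/2}X+XA^{1/2}$ in an eigenbasis of $D$ on the left and of $A$ on the right. With $A=\Sigma_j+\mathrm{Id}$ and $D=\Gamma_j+\mathrm{Id}$ we get
\[
\|\Sigma_j^{1/2}-\Gamma_j^{1/2}\|\le2+\|D^{-1/2}(\Sigma_j-\Gamma_j)\|_F .
\]
As $c_j$ is bounded and positive semidefinite, $n\int\|D^{-1/2}c_j\|_F^2\lesssim\operatorname{tr}(D^{-1}\Gamma_j)\le d+1$. The $U_i$ have the bounded density $\bar r$. So $D^{-1/2}(\Sigma_j-\Gamma_j)$ has total variance $O(1)$, and its mean has squared norm $O(n\int_{j(u)=j}(\bar r-1)^2)$. By~\eqref{eq:r4}, the replacement costs a squared Hellinger distance of order at most
\[
\eta_n^2\bigl(K+n\|\bar r-1\|_2^2\bigr)\lesssim\eta_n^2\sqrt n\lesssim n^{-1/3}.
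\]
We are left with a sample from $\bar r$ and, independently, the vectors $N(\Gamma_j^{1/2}a_j,\mathrm{Id})$.

\emph{Step 3: the times.} We apply Lemma~\ref{lem:dyadic} to $\bar r-1=h_1+h_2$. Here $h_1$ equals $\lambda/\tl-1$, as a function of $u$, on $[0,u_0)$, and vanishes elsewhere.

On $[0,u_0)$ we have $h_2=(\lambda/\tl)(\Phi_\theta/\Phi_{\tth}-1)$. The first factor has bounded $p$-variation, and the second has bounded variation and is $O(\eta_n)$. On $[u_0,1]$, $h_2$ is a step function with $K$ values of size $O(\eta_n)$. At each level, therefore, $\sum_I(\osc_Ih_2)^2\lesssim\eta_n+K\eta_n^2$. The sum over all levels is $O(n^{-1/3})$.

For $h_1$, at level $i$ we have $\sum_I(\osc_Ih_1)^p\lesssim1$ and $\sum_Id_I(h_1)^4\lesssim2^iR/n$. By H\"older's inequality,
\[
\sum_{I\in\mathcal I_i}d_I(h_1)^2\lesssim(2^iR/n)^{\frac{2-p}{4-p}} .
\]
The levels with $2^{-i}>s$ thus contribute $O((R/ns)^{(2-p)/(4-p)})$. There remain $O(\log(\e ns))$ levels, including $i_n$. At each of them, the intervals that do not contain $u_0$ have $\osc_Ih_1\lesssim\omega(s)$, so their squared oscillations sum to $O(\omega(s)^{2-p})$. For the interval containing $u_0$ we use
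\[
\|\lambda-\tl\|_\infty\le2\omega(s)+(R/ns)^{1/4},
\]
which follows from~\eqref{eq:mod} and~\eqref{eq:nbhd}. Since $R/ns\le1$, all these contributions are covered by~\eqref{eq:local}, and so is~\eqref{eq:r4}.

\emph{Step 4: conclusion.} Because $\E_\mu[v\mid U]=0$, the Gaussian shift obtained in Steps 2 and 3 has the same pairwise distances as the one with mean $\sqrt n(\bar r-1+a_{j(U)}'v)\in L_2(\mu)$. Likewise, $\cG_n$ is equivalent to the shift with mean $2\sqrt n(\sqrt r-1)\in L_2(\mu)$. Now
\[
\bigl|2(\sqrt r-1)-(\bar r-1+a_{j(U)}'v)\bigr|\lesssim(r-1)^2+|r-r^*|+\eta_n|\bar r-1| .
\]
By~\eqref{eq:r4} and~\eqref{eq:rstar}, the squared distance between the two means is $O(R+n^{-1/3})$.
\end{proof}

\subsection{The preliminary estimators}

Lemma~\ref{lem:local} calls for an estimator of $\lambda$ with $L_4$-error $o(n^{-1/4})$, and this is where the three shapes differ. We first record a bound for the isotonic least squares projection, denoted by $\operatorname{iso}$. The argument is that of Zhang~\cite{zhang}.

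\begin{lemma}\label{lem:iso}
Let $g_1\le\dots\le g_N$ with $g_N-g_1\lesssim1$. Suppose that $\E(\xi_i+\dots+\xi_j)^4\lesssim\sigma^4(j-i+1)^2$ for all $i\le j$, where $\sigma\le1$. Then $\sum_i\E(\operatorname{iso}(g+\xi)_i-g_i)^4\lesssim\sigma^3$.
\end{lemma}

\begin{proof}
By the inequality of M\'oricz~\cite{moricz}, the assumed moment bound also holds for the maximum of the partial sums within $[i,j]$. Summing over dyadic ranges of lengths gives
\[
\E\max_{j\le i}\Bigl|\frac{\xi_j+\dots+\xi_{i+m}}{i+m-j+1}\Bigr|^4\lesssim\frac{\sigma^4}{(m+1)^2}.
\]
Let $m_i$ be the largest $m\le N-i$ with $g_{i+m}-g_i\le\sigma(m+1)^{-1/2}$. The min-max formula for isotonic regression yields $\E(\operatorname{iso}(g+\xi)_i-g_i)_+^4\lesssim\sigma^4(m_i+1)^{-2}$. Since $\sum_i(g_{i+m}-g_i)\lesssim m$, the number of $i$ with $m_i<m$ is $O(m+m^{3/2}/\sigma)$. Summing over $m=1,2,4,\dots$ gives $\sum_i(m_i+1)^{-2}\lesssim1/\sigma$. The negative parts are treated symmetrically.
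\end{proof}

\begin{lemma}\label{lem:pilot}
In each of $\cE_n$ and $\cG_n$ there is a possibly randomized estimator $\tth$, with countably many values in $\Theta$, such that $\sup_\theta\PP_\theta\{\theta\notin\Theta_n(\tth,R_n)\}\le\alpha_n$, where:
\begin{enumerate}[(i)]
\item for $\cV_p(\omega)$, $R_n\lesssim\eps_n^{2-p}\log n$ and $\alpha_n\lesssim1/n$;
\item for $\mathcal P_k(\omega)$ with $\eps_n^2\log n\to0$, and for $\mathcal M(\omega)$ with $\eps_n\to0$, both $R_n$ and $\alpha_n$ tend to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
In $\cE_n$, put $\gamma=1$ and let $Y(g)$ be the sample mean of $g$. In $\cG_n$, put $\gamma=1/2$ and use~\eqref{eq:G}. In both cases $\E Y(g)=\int gp_\theta^\gamma\dd\nu$. Split the experiment into three independent parts, one for each of Steps 1--3. Fix a sequence in $\Theta$ that is dense for $|\beta|+\|\lambda\|_4$. To \emph{select} a parameter means to take the first element of this sequence that meets the stated constraints, or the first element if none does. The tolerances are always twice the error bounds for the true parameter, so that a feasible element exists when those bounds hold. The bounds in Steps 1 and 2 hold with probability $1-O(1/n)$, uniformly in $\theta$.

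\emph{Step 1: $\beta$ and $\Lambda$.} Let $Q_1(\mathrm{d}z)=\PP(Z\in\mathrm{d}z,C=1)$. The statistic $Y((1,z)1\{t=1,\delta=0\})$ estimates
\[
m_\theta=\int(1,z)\exp\bigl(-\gamma\e^{\beta'z}\Lambda(1)\bigr)\,Q_1(\mathrm{d}z)
\]
with error $O(n^{-1/2}\log n)$. By (A2), the Jacobian of $m_\theta$ with respect to $(\log\Lambda(1),\beta)$ is uniformly negative definite. Hence $|\beta_1-\beta_2|\lesssim|m_{\theta_1}-m_{\theta_2}|$.

Put $\psi(\beta,x)=\int\exp(\gamma\beta'z-\gamma x\e^{\beta'z})\,Q_1(\mathrm{d}z)$, $q(t)=\lambda(t)^\gamma\psi(\beta,\Lambda(t))$ and
\[
F_\theta(t)=\int_0^tq^{1/\gamma}=\int_0^{\Lambda(t)}\psi(\beta,x)^{1/\gamma}\dd x .
\]
Then $|\Lambda_1(t)-\Lambda_2(t)|\lesssim|F_{\theta_1}(t)-F_{\theta_2}(t)|+|\beta_1-\beta_2|$. With the weight $w(t,z)=\PP(C=1\mid z)/\PP(C\ge t\mid z)\le1$, the statistic $Y(\delta w1\{t\in I\})$ has mean $\int_Iq$.

Let $K=\lceil\sqrt n\rceil$. If $\gamma=1$, these statistics estimate all $F_\theta(j/K)$ with error $O(n^{-1/2}\log n)$, by Hoeffding's inequality. If $\gamma=1/2$, they give $q_{I_i}+\xi_i$ for the blocks $I_1,\dots,I_K$ of length $1/K$, with independent centered normal errors of variance $O(K/n)$. We then estimate $F_\theta(j/K)$ by $K^{-1}\sum_{i\le j}(q_{I_i}+\xi_i)^2$. As $q$ has bounded $p$-variation, the error is at most
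\[
\frac1K\sum_i(\osc_{I_i}q)^2+\frac2K\Bigl|\sum_{i\le j}q_{I_i}\xi_i\Bigr|+\max_i\xi_i^2\lesssim n^{-1/2}\log n .
\]
Select $\hat\theta$ to match the estimates of $m_\theta$ and of all $F_\theta(j/K)$. Since $F_\theta$ is Lipschitz,
\begin{equation}\label{eq:rootn}
|\hat\beta-\beta|+\|\hat\Lambda-\Lambda\|_\infty\lesssim n^{-1/2}\log n=o(\eta_n).
\end{equation}

\emph{Step 2: a multiscale fit.} We use a multiresolution criterion, as in Davies and Kovac~\cite{dk}. Let $f=\lambda^\gamma$ and
\[
\hat\Psi(t)=\int\exp\bigl(\gamma\hat\beta'z-\gamma\e^{\hat\beta'z}\hat\Lambda(t)\bigr)\,\PP(C\ge t,Z\in\mathrm{d}z),\qquad
y(I)=\frac1{|I|}\,Y\Bigl(\frac{\delta1\{t\in I\}}{\hat\Psi(t)}\Bigr).
\]
Given the first part, $y(I)$ has mean $f_I+O(\eta_n)$. Consider the intervals with end points in $n^{-1}\mathbb Z$ and length at least $n^{-1}\log n$. On all of them, Bernstein's inequality or the normal tail bound gives $|y(I)-f_I|\lesssim(\log n/(n|I|))^{1/2}+\eta_n$. Select $\lambda^*\in\cL$ such that $f^*=(\lambda^*)^\gamma$ fits the $y(I)$ in this sense, and put $h=f-f^*$. As $h$ is bounded, rounding end points shows that
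\begin{equation}\label{eq:multi}
|h_I|\lesssim\Bigl(\frac{\log n}{n|I|}\Bigr)^{1/2}+\eta_n\qquad\text{for every interval }I\subset[0,1].
\end{equation}
Taking $|I|=\ell_n$ and using~\eqref{eq:mod} gives $\|h\|_\infty\lesssim\eps_n$.

Let $a$ exceed a large multiple of $\eta_n$. By~\eqref{eq:multi}, we can partition $[0,1]$ into intervals of length $O(\log n/(na^2))$ on which $|h_I|\le a/2$. If $|h|>a$ somewhere in such an interval, then $\osc_Ih>a/2$. This happens for $O(a^{-p})$ intervals, so $\{|h|>a\}$ has measure $O(\log n/(na^{2+p}))$. Therefore
\[
n\|h\|_4^4\lesssim n\eta_n^4+\log n\int_0^{O(\eps_n)}a^{1-p}\dd a\lesssim\eps_n^{2-p}\log n .
\]
In case (i), put $\hat f=f^*$.

\emph{Step 3: an isotonic refit in case (ii).} Consider first $\mathcal P_k(\omega)$. Here $\omega(0+)=0$, so $f$ and $f^*$ are continuous. We claim that, on each monotone piece $J$ of $f^*$, there is a bounded function $g$, monotone in the same direction as $f^*$, with
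\begin{equation}\label{eq:claim}
n\int_J(f-g)^4\lesssim\eps_n^2\log n+n\eta_n^4 .
\end{equation}
Suppose that $f^*$ is nondecreasing on $J$. Let $\mathcal T$ consist of the end points of the pieces of $f$ and $f^*$, and let $x(t)$ be the distance from $t$ to $\mathcal T$. For a large constant $M$, put
\[
b(t)=M\min\Bigl\{\eps_n,\ \Bigl(\frac{\log n}{nx(t)}\Bigr)^{1/2}+\eta_n\Bigr\}.
\]
Then $|h_I|\le b(t)$ whenever $|I|\ge x(t)$. Let $t$ belong to a component $(t_0,t_1)$ of $J\setminus\mathcal T$. If $f$ is nonincreasing there, then so is $h$, and comparison with its averages over $(t_0,t)$ and $(t,t_1)$ gives $|h(t)|\le b(t)$. If $f$ is nondecreasing there, then $f(t)$ lies between its averages over these two intervals. In both cases,
\[
f^*(t_0)-b(t)\le f(t)\le f^*(t_1)+b(t).
\]
It follows that $f(s)-b(s)\le f(t)+b(t)$ for all $s\le t$ in $J\setminus\mathcal T$. For different components this follows from the last display. Within one component it follows either from $f(s)\le f(t)$ or from $|h|\le b$. Hence $g(t)=\sup_{s\le t}\{f(s)-b(s)\}$, with $s$ ranging over $J\setminus\mathcal T$, is nondecreasing and satisfies $|f-g|\le b$. Integrating $b^4$ proves~\eqref{eq:claim}. For $\mathcal M(\omega)$ we simply take $J=[0,1]$ and $g=f$, so that the left side of~\eqref{eq:claim} is zero.

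Divide $[0,1]$ into bins of width $b_n=1/\lceil n\sqrt{\eps_n}\rceil\le\ell_n$, and put $\sigma^2=1/(nb_n)\to0$. Compute $y(I)$ for these bins from the third part of the data. By Rosenthal's inequality, the centered values satisfy the condition of Lemma~\ref{lem:iso}. On the bins contained in a piece $J$, let $\hat f$ be the monotone regression of the $y(I)$ in the direction of $J$. On the $O(1)$ other bins, let $\hat f=f^*$. These other bins contribute $O(nb_n\eps_n^4)$ to $n\|\hat f-f\|_4^4$. Replacing $f$ by its bin averages contributes at most $nb_n\sum_I(\osc_If)^4\lesssim nb_n\eps_n^3$.

Isotonic regression is a contraction for the norm $(\sum_ix_i^4)^{1/4}$, see~\cite{yb}. So we may replace the means of the $y(I)$ by the $g_I$, at a cost of order $n\int_J(f-g)^4+n\eta_n^4$. Lemma~\ref{lem:iso} bounds the expectation of what remains by $O(nb_n\sigma^3)=O(\sigma)$. All these terms tend to zero. Hence $n\|\hat f-f\|_4^4\to0$ in probability, uniformly in $\theta$.

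\emph{Step 4.} In both cases we have deterministic bounds for the errors of $(\hat\beta,\hat\Lambda)$ and $\hat f$, valid with the required probability. Select $\tth$ such that $(\tb,\tL)$ matches $(\hat\beta,\hat\Lambda)$ and $\tl^\gamma$ matches $\hat f$ within twice these bounds. The triangle inequality completes the proof.
\end{proof}

\section{The Le Cam distance}\label{sec:main}

The two-stage argument of Nussbaum~\cite{nussbaum} turns the local bound into a global one.

\begin{lemma}\label{lem:global}
Let $R_n\le1$ and $\alpha_n$ be as in Lemma~\ref{lem:pilot}. For every $s\in[1/n,1]$, $\varrho_n(\cL)^2$ is at most a constant times the sum of $\alpha_n^2$ and~\eqref{eq:local} with $R=R_n$.
\end{lemma}

\begin{proof}
Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Then $\cE_n=\cE_{n_1}\otimes\cE_{n_2}$, and $\cG_n$ is equivalent to $\cG_{n_1}\otimes\cG_{n_2}$. To compare $\cE_{n_1}\otimes\cE_{n_2}$ with $\cE_{n_1}\otimes\cG_{n_2}$, compute $\tth$ from the common first factor. Then apply to the second factor the kernels that Lemma~\ref{lem:local} provides for this $\tth$. In either direction, the total variation error is at most the local distance plus $\alpha_n$. Compare $\cE_{n_1}\otimes\cG_{n_2}$ with $\cG_{n_1}\otimes\cG_{n_2}$ in the same way, now computing $\tth$ from the second factor.
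\end{proof}

For the lower bounds, fix $\beta\in B$, let $\lambda_*=(\underline\lambda+\overline\lambda)/2$, and let $p_0$ be the density for the constant hazard $\lambda_*$. Let $0<c_*<c^*$ bound all the subdensities $\lambda\Phi_\theta$. Call a Lipschitz function $g$, vanishing outside $(0,1)$, \emph{skewed} if $\int g^3\phi$ has one sign and stays away from zero as $\phi$ ranges over the functions with values in $[c_*,c^*]$. A tent function of either sign is skewed. So is a sufficiently high and narrow positive tent followed by a wide negative tent of the same area.

\begin{lemma}\label{lem:bump}
Let $g$ be skewed, let $\sigma^2=2\tau\log n$ with $\tau>0$ fixed, and suppose that $a\to0$ and $\ell=\sigma^2/(na^2)\to0$. For each $I_j=((j-1)\ell,j\ell]\subset[0,1]$ there is $a_j\asymp a$ with the following properties. Put $g_j(t)=a_jg(t/\ell-j+1)$, let $p_j$ and $\E_j$ correspond to the hazard $\lambda_*(1+g_j)$, and let $y_j=\log(p_j/p_0)$. Then
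\begin{gather}
4n\int(\sqrt{p_j}-\sqrt{p_0})^2\dd\nu=\sigma^2,\qquad |y_j|\lesssim a\,(\delta1\{t\in I_j\}+\ell),\label{eq:b1}\\
n\E_jy_j^2=\sigma^2(1+O(a)),\qquad n\E_jy_j=\tfrac12\sigma^2+D_j,\qquad |D_j|\asymp\sigma^2a,\label{eq:b2}
\end{gather}
and $D_j$ has the sign of $\int g^3$. Moreover, there is $c>0$ such that, if $a\le c\eps_n$, all hazards $\lambda_*(1+\sum_jx_jg_j)$ with $x_j\in\{0,1\}$ satisfy (A1) and~\eqref{eq:mod}.
\end{lemma}

\begin{proof}
For a small amplitude $a_j$ we have $y_j=\delta\log(1+g_j(t))+O(a_j\ell)$. The left side of the first relation in~\eqref{eq:b1} is thus of order $n\ell a_j^2=\sigma^2a_j^2/a^2$. It is continuous in $a_j$, so~\eqref{eq:b1} holds for some $a_j\asymp a$. Using $\E_j\e^{-y_j}=1$, we get
\begin{align*}
\sigma^2&=4n\E_j(1-\e^{-y_j/2})^2=n\E_j\bigl[y_j^2-\tfrac12y_j^3+O(y_j^4)\bigr],\\
n\E_jy_j&=n\E_j(y_j-1+\e^{-y_j})=n\E_j\bigl[\tfrac12y_j^2-\tfrac16y_j^3+O(y_j^4)\bigr].
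\end{align*}
This gives the first relation in~\eqref{eq:b2}, and $D_j=\frac1{12}n\E_jy_j^3+O(\sigma^2a^2)$. Also $n\E_jy_j^3=n\ell a_j^3(\int g^3\phi_j+o(1))$, where $\phi_j$ is the rescaled subdensity on $I_j$. Since $g$ is skewed, the claims about $D_j$ follow.

Finally, the increments of the perturbed hazards over a distance $s$ are $O(a\min(1,s/\ell))$. For small $c$ we have $\ell=2\tau\ell_n\eps_n^2/a^2\ge\ell_n$, and concavity gives $\omega(s)\ge\eps_n\min(1,s/\ell_n)$. This proves~\eqref{eq:mod}, and (A1) holds because $a\to0$.
\end{proof}

We can now determine the distance for hazards of bounded $p$-variation.

\begin{theorem}\label{thm:V}
Assume (A1) and (A2), let $1\le p<2$, and let $\eps_n$ be given by~\eqref{eq:rates}. Then $\varrho_n(\cV_p(\omega))\to0$ if and only if
\[
\omega(s)^{2-p}\log(1/s)\to0\qquad\text{as }s\downarrow0 .
\]
If $\omega(s)\gtrsim s^\alpha$ on $[0,1]$ for some $0<\alpha<1/p$, then
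\begin{equation}\label{eq:exact}
\varrho_n(\cV_p(\omega))^2\asymp\min\bigl\{1,\ \eps_n^{2-p}\log n\bigr\}.
\end{equation}
The upper bound in~\eqref{eq:exact} holds for every $\omega$.
\end{theorem}

\begin{proof}
For the upper bound, take $R_n\asymp\eps_n^{2-p}\log n$ from Lemma~\ref{lem:pilot}(i). We may assume that $R_n\le1$. Apply Lemma~\ref{lem:global} with $s=\ell_n$. Then $R_n/(ns)\asymp\eps_n^{4-p}$ and $\omega(s)=\eps_n$. By~\eqref{eq:order}, every term of the bound is $O(\eps_n^{2-p}\log n)$.

Fix $0<\kappa<1/(2+p)$. We prove the lower bound in~\eqref{eq:exact} for all large $n$ with $\eps_n\ge n^{-\kappa}$. This suffices for both remaining assertions. Indeed, $\omega(s)\gtrsim s^\alpha$ gives $\eps_n\gtrsim n^{-\alpha/(2\alpha+1)}$, and $\alpha/(2\alpha+1)<1/(2+p)$. If instead the logarithmic condition fails, then~\eqref{eq:equiv} gives $\eps_n^{2-p}\log n\gtrsim1$ along a subsequence.

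\emph{The prior.} Use Lemma~\ref{lem:bump} with $\int g=0$, $\int g^3>0$, $\tau=(1-\kappa(2+p))/2$, and
\[
a=c_0\min\{\eps_n,(\log n)^{-1/(2-p)}\}.
\]
The small constant $c_0$ is chosen last, and the implied constants below do not depend on it. A hazard with $m$ of the perturbations $g_j$ has $p$-variation sums $O(ma^p)$. So there is $c_1>0$ such that those with at most $2N$ perturbations belong to $\cV_p(\omega)$, where $N=c_1a^{-p}$. Put
\[
\pi=(1+\e^{\sigma^2/2})^{-1},\qquad J=\lfloor N/\pi\rfloor,\qquad \rho=\sigma a\sqrt N .
\]
The choice of $\tau$ gives $J\ell\to0$, so $I_1,\dots,I_J$ fit in $[0,1]$. Moreover,
\begin{equation}\label{eq:rho}
\rho^2\asymp c_0^{2-p}\min\{1,\eps_n^{2-p}\log n\},\qquad N\to\infty,\qquad \sigma a\to0 .
\end{equation}
Let $x_1,\dots,x_J$ be independent Bernoulli$(\pi)$ variables, and take $\lambda=\lambda_*(1+\sum x_jg_j)$. By Chebyshev's inequality, conditioning on $\sum x_j\le2N$ changes Bayes risks by $O(1/N)=o(\rho)$. We may therefore work with the product prior.

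\emph{The decision problem.} The task is to recover $(x_j)$, with a loss that is a nondecreasing function of the number of errors. Since $\int g=0$, we have $p_j=p_0$ outside $\{t\in I_j\}$. In $\cG_n$, the $J$ coordinates thus give independent testing problems. In $\cE_n$, the numbers $N_j$ of follow-up times in the $I_j$ have a joint law that does not depend on $(x_j)$, and the testing problems are independent given these numbers. In both experiments the posterior is a product, so the coordinatewise Bayes tests are optimal. Their errors are independent, conditionally on $(N_j)$ in the case of $\cE_n$.

Let $\varphi(u)=\min(1,\e^{-u})$ and $\chi(u,s)=\E\varphi(u+s\xi)$, with $\xi$ standard normal. Let $S_j$ be the sum of $y_j$ over the sample. As $(1-\pi)/\pi=\e^{\sigma^2/2}$, the error probabilities in $\cG_n$ and $\cE_n$ are, respectively,
\[
q=\pi\chi(0,\sigma)\qquad\text{and}\qquad q_j=\pi\,\E_j[\varphi(S_j-\sigma^2/2)\mid N_j].
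\]

\emph{One coordinate.} Put $\zeta_j=N_j/\E N_j$. Since $\E N_j\gtrsim n\ell=\sigma^2/a^2$, we have $\E(\zeta_j-1)^2\lesssim a^2/\sigma^2$. Given $N_j$, the variable $S_j$ is a sum of independent terms of size $O(a)$. By~\eqref{eq:b2}, its mean is $\zeta_j(\sigma^2/2+D_j)$ and its variance is $\zeta_j\sigma^2(1+O(a))$. The function $\varphi$ is monotone and bounded, and both partial derivatives of $\chi$ are $O(1/s)$. For $|\zeta_j-1|\le1/2$, the Berry--Esseen theorem therefore gives
\[
q_j/\pi=\chi(D_j,\sigma)+O\bigl(a+\sigma|\zeta_j-1|\bigr).
\]
For $|\zeta_j-1|>1/2$ this holds trivially. The remainder has $L_2$-norm $O(a)$.

For $|u|\le\sigma$,
\[
-\partial_u\chi(u,\sigma)\asymp\frac1\sigma\int_0^\infty\e^{-x}\e^{-(x-u)^2/(2\sigma^2)}\dd x\asymp\frac1\sigma .
\]
As $0<D_j\asymp\sigma^2a=o(\sigma)$, we obtain $\chi(0,\sigma)-\chi(D_j,\sigma)\asymp\sigma a$. This dominates the remainder, because $\sigma\to\infty$. Uniformly in $j$, then,
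\begin{equation}\label{eq:onecell}
\E(q-q_j)\gtrsim\pi\sigma a,\qquad \E(q-q_j)^2\lesssim(\pi\sigma a)^2 .
\end{equation}

\emph{All coordinates.} Let the loss for $m$ errors be $\mathsf N((m-Jq)/\sqrt N)$, where $\mathsf N$ is the standard normal distribution function. Let $F(u_1,\dots,u_J)$ be the expected loss when errors occur independently with probabilities $u_j$. This function is affine in each variable, and its first and mixed second derivatives are expected first and second differences of the loss. All second derivatives are therefore $O(1/N)$. At $(q,\dots,q)$, the number of errors has variance at most $Jq\le N$, so Chebyshev's inequality shows that each first derivative is at least a constant times $N^{-1/2}$. By Taylor's formula, \eqref{eq:onecell} and $J\pi\asymp N$, the difference of the Bayes risks satisfies
\[
F(q,\dots,q)-\E F(q_1,\dots,q_J)\ge c_2\frac{N\sigma a}{\sqrt N}-c_3\frac{(N\sigma a)^2}{N}=c_2\rho-c_3\rho^2,
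\]
with $c_2,c_3>0$. By~\eqref{eq:rho}, this is at least $c_2\rho/2$ for small $c_0$. Fact (c) completes the proof.
\end{proof}

\begin{remark}
For $\omega(s)=s^\alpha$ with $0<\alpha<1/p$, Theorem~\ref{thm:V} gives
\[
\varrho_n(\cV_p(\omega))^2\asymp(\log n)\Bigl(\frac{\log n}{n}\Bigr)^{\alpha(2-p)/(2\alpha+1)}.
\]
As $\alpha\uparrow1/p$, the exponent tends to $(2\alpha-1)/(2\alpha+1)$, which is the exponent found in~\cite{rsh} for H\"older densities.
\end{remark}

When the number of turning points is bounded, the threshold is lower, and it is the same for one turning point as for any fixed number.

\begin{theorem}\label{thm:U}
Assume (A1) and (A2). Let $\cL$ be $\mathcal U(\omega)$, or $\mathcal P_k(\omega)$ with fixed $k\ge2$. Then $\varrho_n(\cL)\to0$ if and only if
\[
\omega(s)^2\log(1/s)\to0\qquad\text{as }s\downarrow0 .
\]
\end{theorem}

\begin{proof}
Note that $\mathcal U(\omega)\subset\mathcal P_k(\omega)$. Sufficiency for $\mathcal P_k(\omega)$ follows from~\eqref{eq:equiv}, Lemma~\ref{lem:pilot}(ii) and Lemma~\ref{lem:global} with $p=1$ and $s=1/n$.

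If the condition fails, then $\eps_n\sqrt{\log n}\gtrsim1$ along a subsequence, to which we restrict attention. Apply Lemma~\ref{lem:bump} with $\sigma^2=\log n$ and $a=c_0/\sigma$. Take $g$ to be a negative tent in the U-shaped case and a positive tent in the unimodal case. For small $c_0$, the hazards $\lambda_*(1+g_j)$, $j\le J=\lceil\sqrt n\rceil$, belong to $\mathcal U(\omega)$. We compare the largest probabilities $\Pi$ of identifying a uniformly distributed index $j$.

In either experiment, let $S_j$ be the log likelihood ratio of the $j$th hazard against $\lambda_*$. With $x=\sqrt\sigma$, we use the threshold bounds of channel coding (cf.~\cite{vh}):
\begin{align*}
\Pi&\le\frac1J\sum_j\PP_j(S_j>\log J-x)+\e^{-x},\\
\Pi&\ge\frac1J\sum_j\PP_j(S_j>\log J+x)-\e^{-x}\max_{i\ne j}\E_j\e^{S_i}.
\end{align*}
The first holds because $\PP_j(A_j,\,S_j\le\log J-x)\le J\e^{-x}\PP_0(A_j)$ for the disjoint decision regions $A_j$. For the second, choose any index whose statistic exceeds $\log J+x$, and apply Markov's inequality to the wrong indices.

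For $i\ne j$, \eqref{eq:b1} gives $n\int|p_i-p_0||p_j-p_0|\dd\nu\lesssim na^2\ell^2=\sigma^2\ell\to0$. In $\cE_n$ and $\cG_n$, the expectation $\E_j\e^{S_i}$ equals, respectively,
\[
\Bigl(1+\int\frac{(p_i-p_0)(p_j-p_0)}{p_0}\dd\nu\Bigr)^n
\quad\text{and}\quad
\exp\Bigl(4n\int(\sqrt{p_i}-\sqrt{p_0})(\sqrt{p_j}-\sqrt{p_0})\dd\nu\Bigr).
\]
Both tend to one, uniformly in $i\ne j$.

Now $\log J=\sigma^2/2+o(1)$. In $\cG_n$ we have $S_j\sim N(\sigma^2/2,\sigma^2)$ under $\PP_j$, so $\Pi\to1/2$. In $\cE_n$, \eqref{eq:b2} and the Berry--Esseen theorem give
\[
\Pi=\frac1J\sum_j\mathsf N(D_j/\sigma)+o(1).
\]
The $D_j$ have a common sign and $|D_j|/\sigma\asymp c_0$, so this stays away from $1/2$. By (c), $\varrho_n(\mathcal U(\omega))$ does not tend to zero.
\end{proof}

\begin{remark}
The problem that separates the experiments is that of finding the time of lowest or highest risk. For the hazards in the proof, white noise overstates the probability of locating a trough and understates the probability of locating a peak.
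\end{remark}

For comparison, no logarithm is needed when there is no turning point.

\begin{theorem}\label{thm:M}
Assume (A1) and (A2). Then $\varrho_n(\mathcal M(\omega))\to0$ if and only if $\omega(0+)=0$.
\end{theorem}

\begin{proof}
If $\omega(0+)=0$, then $\eps_n\to0$, and we apply Lemma~\ref{lem:pilot}(ii) and Lemma~\ref{lem:global} with $s=1/n$. Otherwise, the class contains two step functions with the same two values, which jump at $1/2$ and at $1/2+1/n$. In $\cE_n$, their log likelihood ratio is a fixed nonzero multiple of the number of events between these points, plus a sum of $n$ independent terms of size $O(1/n)$. Along a subsequence it converges to a nondegenerate affine function of a Poisson variable. In $\cG_n$ it is normal with bounded variance. Asymptotically equivalent binary experiments have the same limit laws for their likelihood ratios~\cite{ly}, so equivalence fails.
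\end{proof}

\section{A white noise model for the baseline hazard}\label{sec:canon}

The experiment $\cG_n$ lives on the space of $(t,\delta,z)$. Near a fixed parameter $\theta_0=(\beta_0,\lambda_0)\in\Theta$ it has a simpler form. Write $\Phi_0=\Phi_{\theta_0}$, and let
\begin{align*}
\bar z(t)&=\E_{\theta_0}\bigl[Z\e^{\beta_0'Z}1\{T\ge t\}\bigr]/\Phi_0(t),\\
\mathcal J&=\int_0^1\E_{\theta_0}\bigl[(Z-\bar z(t))(Z-\bar z(t))'\e^{\beta_0'Z}1\{T\ge t\}\bigr]\lambda_0(t)\dd t .
\end{align*}
The matrix $\mathcal J$ is the information of the partial likelihood, and it is nonsingular by (A2). Consider the experiment in which one observes $\beta^*\sim N(\beta,(n\mathcal J)^{-1})$ and, independently,
\begin{equation}\label{eq:canon}
\mathrm{d}Y(t)=\bigl[\lambda(t)+\lambda_0(t)\bar z(t)'(\beta-\beta_0)\bigr]\dd t+\sqrt{\frac{\lambda_0(t)}{n\Phi_0(t)}}\dd W(t),\qquad 0\le t\le1,
\end{equation}
where $W$ is standard Brownian motion.

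\begin{theorem}\label{thm:canon}
Assume (A1) and (A2), and let $\cL$ satisfy the condition for equivalence in Theorem~\ref{thm:V}, \ref{thm:U} or~\ref{thm:M}. Let $r_n=o(n^{-1/4})$. On the set $\{\theta\in\Theta:|\beta-\beta_0|+\|\lambda-\lambda_0\|_4\le r_n\}$, the Le Cam distance between $\cE_n$ and the experiment of observing $(\beta^*,Y)$ tends to zero.
\end{theorem}

\begin{proof}
We may replace $\cE_n$ by $\cG_n$. Put $b=\beta-\beta_0$, $h=\lambda-\lambda_0$, $g(t,z)=h(t)/\lambda_0(t)+b'z$ and
\[
Lg(t,\delta,z)=\delta g(t,z)-\int_0^tg(s,z)\lambda_0(s)\e^{\beta_0'z}\dd s .
\]
A Taylor expansion gives
\[
2\bigl(\sqrt{p_\theta/p_{\theta_0}}-1\bigr)=Lg+O\bigl(\delta h(t)^2+\|h\|_2^2+|b|^2\bigr).
\]
So $\cG_n$ is within distance $O(\sqrt n\,r_n^2)=o(1)$ of the Gaussian shift with mean $\sqrt n\,Lg$ in $L_2(p_{\theta_0}\mathrm{d}\nu)$. The variable $Lg$ is the integral of $g$ with respect to the counting process martingale of one subject. The martingale isometry (cf.~\cite{ej}) gives
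\[
\E_{\theta_0}(Lg)^2=\E_{\theta_0}\int_0^Tg(t,Z)^2\lambda_0(t)\e^{\beta_0'Z}\dd t
=\int_0^1(h+\lambda_0\bar z'b)^2\frac{\Phi_0}{\lambda_0}\dd t+b'\mathcal Jb .
\]
As $Lg$ is linear in $(b,h)$, this shift has the same pairwise distances as $(\beta^*,Y)$.
\end{proof}

The noise level $\sqrt{\lambda_0(x_0)/\Phi_0(x_0)}$ in~\eqref{eq:canon} is the constant multiplying Brownian motion in the pointwise limits of~\cite{ln,nane}. Using $\beta^*$ to remove the second drift term corresponds to plugging in the partial likelihood estimator, as is done there. Theorem~\ref{thm:canon} extends this correspondence from particular statistics to all procedures. Uniformly on these neighborhoods, every test in the Cox model, the likelihood ratio test included, has a counterpart based on $(\beta^*,Y)$ with the same power up to $o(1)$. The converse also holds, for tests that may depend on $\theta_0$ and on the law of $(Z,C)$.

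\end{document}
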